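# Increasing Momentum Weights Can Replace an Increasing Batch Size: Exact Convergence Rates of Quasi-Hyperbolic Momentum with a Constant Learning Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic momentum methods are usually made to converge by decaying the learning rate or by increasing the batch size. We ask whether quasi-hyperbolic momentum (QHM) can do without both, by scheduling only its two momentum weights $\beta_k$ and $\gamma_k$. We show that it can, and we determine exactly which power-law schedules work. Fix a batch size and a learning rate $\alpha<2/L$, and let $1-\beta_k$ decay like $rk^{-a}$ and $1-\gamma_k$ like $k^{-c}$. Then QHM converges on every $L$-smooth nonconvex problem if and only if $0<c<a\le1$ and, when $a=1$, $c\le r(2-\alpha L/2)$. The best schedules reduce the expected squared gradient norm at the rate $\mathcal O(\log K/\sqrt K)$. Heavy-ball and Nesterov momentum lie on the excluded edge $c=a$. More generally, we find the exact worst-case convergence exponent for every polynomially increasing batch size. The upper bounds do not assume bounded gradients, and the matching lower bounds hold on fixed objectives of dimension at most three.

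**Keywords:** nonconvex optimization; momentum schedule; batch size; constant learning rate; convergence rate; lower bound

## 1. Introduction

With a constant learning rate and a constant batch size, stochastic gradient descent (SGD) generally reaches only a neighborhood of the stationary points. The classical remedy is to decay the learning rate (Robbins and Monro, 1951). A second remedy is to increase the batch size (Smith et al., 2018). Constant momentum does not remove the need for a remedy. The nonconvex bounds of Liu et al. (2020) and Wang and Yurtsever (2026) contain a noise term, and Kamo and Iiduka (2025) and Kondo and Iiduka (2026) remove such a term by increasing the batch size.

Quasi-hyperbolic momentum (Ma and Yarats, 2019) has two weights. The weight $\beta_k$ sets the memory of a gradient average, and $\gamma_k$ mixes this average with the fresh gradient. The choice $\gamma_k=1$ gives the normalized stochastic heavy ball (NSHB), and $\gamma_k=\beta_k$ gives stochastic Nesterov momentum (SNAG). Gitman et al. (2019) proved convergence with weights tending to one and a decaying learning rate. They also observed that, on quadratics, larger constant weights can shrink the stationary distribution.

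Imaizumi and Iiduka (2025) analyzed mini-batch QHM under bounded gradients. Their first theorem allows a constant learning rate if $\sum_k\gamma_k\beta_k<\infty$ and $\sum_k1/b_k<\infty$, where $b_k$ is the batch size. Their second allows $\beta_k\to1$. It needs a decaying learning rate, its bound does not depend on $\gamma_k$, and it gives the rate $\mathcal O(1/\log K)$ for their increasing schedule of $\beta_k$. They conclude that asymptotic convergence needs a decaying learning rate or an increasing batch size.

Momentum tending to one has also been studied outside QHM. Gadat et al. (2018) treated the stochastic heavy ball with polynomial memory and decreasing steps. Orvieto et al. (2019) treated polynomial forgetting with a constant step on convex problems, where a noise term remains. Ferbach et al. (2026) used memory that grows linearly in time and controlled the accumulated noise by damping the momentum term.

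The conclusion of Imaizumi and Iiduka is drawn from sufficient conditions, and it leaves the second weight unused. This suggests the following question.

> *If the learning rate and the batch size are both fixed, can the two momentum weights alone make QHM converge? If so, for which schedules, and how fast?*

To our knowledge, this question has not been addressed.

### 1.1 Contribution

- The momentum weights alone can make QHM converge at the usual stochastic rate.

Theorem 1 is an explicit bound for arbitrary schedules of the weights and the batch size. For instance, take $\beta_k=k/(k+1)$ and $\gamma_k=\sqrt{k+1}/(1+\sqrt{k+1})$. With a constant learning rate and a batch of size one, this gives the rate $\mathcal O(\log K/\sqrt K)$. Up to the logarithm, it is the optimal rate for general stochastic first-order oracles (Arjevani et al., 2023).

- For power-law schedules, we find the exact worst-case exponent.

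Let $1-\beta_k$, $1-\gamma_k$ and $b_k$ behave like $rk^{-a}$, $k^{-c}$ and $k^s$, with $0\le c\le a\le1$. Theorem 3 shows that the worst-case rate is $K^{-\nu+o(1)}$ whenever
$$\nu=\min\{\rho-c,\ a-c+s,\ c+s\}$$
is nonnegative. Here $\rho=1$ if $a<1$. If $a=1$, then $\rho$ is an explicit function of $r$, $\alpha L$ and $\lim_k\gamma_k$. Thus, in contrast to the earlier bound, the rate depends strongly on $\gamma_k$.

- We obtain a necessary and sufficient condition for convergence, including a sharp threshold for the constant $r$.

For a constant batch size, the condition is the one in the abstract (Corollary 4). When the threshold is violated, QHM fails even with exact gradients.

Several tools come from earlier work. The energy in Theorem 1 has the form used for NSHB by Kondo and Iiduka (2026). The sharp constant uses the two-point inequality for smooth nonconvex functions (Taylor et al., 2017), which Abbaszadehpeivasti et al. (2022) used for the tight analysis of gradient descent. Building a hard objective around a prescribed trajectory follows Cartis et al. (2010) and Drori and Shamir (2020).

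## 2. Preliminaries

### 2.1 Notation

Let $[n]=\{1,\dots,n\}$ and $[0:n]=\{0,\dots,n\}$. We write $u_k\asymp v_k$ if $u_k/v_k$ lies between two positive constants for all large $k$. The letter $C$ denotes a positive constant that is independent of the iteration indices and may change from line to line. The objective is $f=\frac1n\sum_{i=1}^nf_i$ on $\mathbb R^d$. We write $g_k=\nabla f(x_k)$, and $\mathbb E_k$ denotes expectation conditioned on the batches drawn before step $k$.

### 2.2 Conditions and Algorithm

Fix $L,\sigma>0$. A *problem* consists of differentiable functions $f_1,\dots,f_n$ and an initial point $x_0$, for any $n$ and $d$, such that the following hold.

- **(C1)** $\nabla f$ is $L$-Lipschitz, and $f\ge f_\star>-\infty$.
- **(C2)** $\frac1n\sum_{i}\|\nabla f_i(x)-\nabla f(x)\|^2\le\sigma^2$ for all $x$.
- **(C3)** The mini-batch gradient $\hat g_k$ is the average of $\nabla f_i(x_k)$ over $b_k$ indices drawn independently and uniformly from $[n]$.

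Hence $\mathbb E_k\hat g_k=g_k$ and $\sigma_k^2:=\mathbb E_k\|\hat g_k-g_k\|^2\le\sigma^2/b_k$.

**Algorithm 1 (mini-batch QHM with a constant learning rate).** Take $\alpha>0$ and deterministic sequences $\beta_k\in[0,1)$, $\gamma_k\in[0,1]$ and $b_k\in\mathbb N$. Set $d_{-1}=0$ and iterate
$$d_k=(1-\beta_k)\hat g_k+\beta_kd_{k-1},\qquad m_k=(1-\gamma_k)\hat g_k+\gamma_kd_k,\qquad x_{k+1}=x_k-\alpha m_k.$$

We measure the weights by
$$\epsilon_k:=1-\beta_k,\qquad \eta_k:=1-\gamma_k\beta_k .$$
Then $0<\epsilon_k\le\eta_k\le1$, and
$$d_k=d_{k-1}+\epsilon_k(\hat g_k-d_{k-1}),\qquad m_k=d_{k-1}+\eta_k(\hat g_k-d_{k-1}).\tag{1}$$
A schedule is *convergent* if $\liminf_{k\to\infty}\mathbb E\|\nabla f(x_k)\|=0$ on every problem.

### 2.3 Momentum Weight and Batch Size Schedulers

Let $t_k=k+t_0$ with $t_0\ge1$. We study the schedules
$$\text{[Power Law]}\qquad 1-\beta_k=r\,t_k^{-a},\qquad 1-\gamma_k=q\,t_k^{-c},\qquad b_k=\lceil b\,t_k^{s}\rceil .\tag{2}$$
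Here $a,r,b>0$, $0\le c\le a$ and $q,s\ge0$, and the constants are such that $\beta_0,\gamma_0\ge0$. We require $q>0$ unless $c=a$. If $c=0$, we require $q<1$, which excludes plain SGD.

NSHB is the case $c=a$, $q=0$. SNAG is the case $c=a$, $q=r$. A constant $\gamma\in(0,1)$ is the case $c=0$. In all cases,
$$\eta_k\asymp t_k^{-c},\qquad \eta_*:=\lim_{k\to\infty}\eta_k=\begin{cases}q&(c=0)\\0&(c>0).\end{cases}$$

We also use two schedulers of Imaizumi and Iiduka (2025). They are indexed by the epoch $m$, and an epoch with batch size $b'_m$ has $\lceil n/b'_m\rceil$ steps:
$$\text{[Increasing Beta]}\ \ \beta'_m=1-\frac{1-\beta_{\min}}{(m+1)^{3/4}},\qquad \text{[Exponential BS]}\ \ b'_m=b_0\delta^{\lfloor m/E\rfloor}\quad(\delta>1).$$

## 3. Asymptotic and Non-Asymptotic Convergence with a Constant Learning Rate

We begin with a bound that holds for every schedule. All proofs are in Appendix A.

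**Theorem 1 (Upper bound for arbitrary momentum weights).** *Suppose that (C1)–(C3) hold and that $\ell:=\alpha L/2<1$. Define*
$$\kappa_k=\frac{1-\ell\eta_k}{\epsilon_k},\qquad \mu_0=1,\qquad \mu_k=\mu_{k-1}\Big/\max\Big\{1,\ \frac{\kappa_k-(1-\ell)(2-\eta_k)}{\kappa_{k-1}}\Big\}.$$

*(i) [Convergence Rate] For all $K\in\mathbb N$,*
$$\min_{k\in[0:K-1]}\mathbb E\|g_k\|^2\le\frac{\sum_{k<K}\mu_k\eta_k\mathbb E\|g_k\|^2}{\sum_{k<K}\mu_k\eta_k}\le\frac{\frac2\alpha(f(x_0)-f_\star)+\sigma^2\sum_{k<K}\mu_k\frac{\epsilon_k+\alpha L\eta_k^2}{b_k}}{(1-\ell)\sum_{k<K}\mu_k\eta_k}.$$

*(ii) [Convergence] The schedule is convergent if*
$$\sum_{k=0}^\infty\mu_k\eta_k=\infty\qquad\text{and}\qquad\frac1{b_k}\Big(\eta_k+\frac{\epsilon_k}{\eta_k}\Big)\to0 .$$

The factor $\mu_k$ is the cost of lengthening the memory quickly. It is eventually constant when $\kappa_k-\kappa_{k-1}\to0$.

Noise adds energy at a rate of order $(\epsilon_k+\eta_k^2)/b_k$, and the gradient removes it at a rate of order $\eta_k\|g_k\|^2$. The second effect is a discrete form of Hessian-driven damping (Alvarez et al., 2002). For NSHB and SNAG we have $\eta_k\asymp\epsilon_k$, so the ratio of the two rates does not improve as $\beta_k\to1$. The second weight of QHM makes $\epsilon_k\ll\eta_k\ll1$ possible.

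**Corollary 2 (Explicit schedules).** *Suppose that (C1)–(C3) hold.*

*(i) Let $\alpha\le1/(2L)$, $b_k=b$, $\beta_k=\frac k{k+1}$ and $\gamma_k=\frac{\sqrt{k+1}}{1+\sqrt{k+1}}$. For all $K\in\mathbb N$,*
$$\min_{k\in[0:K-1]}\mathbb E\|g_k\|^2\le\frac{8(f(x_0)-f_\star)}{3\alpha\sqrt K}+\frac{2\sigma^2(1+\log K)}{b\sqrt K}.$$

*(ii) Let $\alpha<2/L$ and use [Increasing Beta]. With a constant batch size and $\gamma'_m=1-(m+1)^{-3/8}$, the rate is $\mathcal O(K^{-3/8})$. With [Exponential BS] and a constant $\gamma<1$, the rate is $\mathcal O(1/K)$.*

In these schedules the immediate weight $\alpha\eta_k$ of a fresh gradient may decay, but its total weight does not. If both momentum weights are nondecreasing, the total coefficient of $\hat g_k$ in all updates is
$$\alpha\Big(1-\gamma_k+\epsilon_k\sum_{j\ge k}\gamma_j\beta_{k+1}\cdots\beta_j\Big)\ge\alpha .$$
For NSHB, this coefficient is the learning rate of the SGD that Wang et al. (2024) use to approximate momentum. So the convergence above does not come from a decay of this effective learning rate.

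We now turn to the exact answer. For [Power Law] with $a\le1$, define
$$\theta=\frac{4-\alpha L}{4-\alpha L\eta_*},\qquad \rho=\begin{cases}1&(a<1)\\ \min\{1,2r\theta\}&(a=1),\end{cases}\qquad \nu=\min\{\rho-c,\ a-c+s,\ c+s\}.$$

**Theorem 3 (Exact worst-case exponent).** *Let $0<\alpha<2/L$ and use [Power Law].*

*(i) [Convergence Rate] Let $a\le1$. On every problem,*
$$\min_{k\in[0:K-1]}\mathbb E\|g_k\|^2=\begin{cases}\mathcal O(K^{-\nu}\log K)&\text{if }\nu>0,\\ \mathcal O(1/\log K)&\text{if }c=\rho<1.\end{cases}$$
*The constants depend only on $L$, $\sigma$, $\alpha$, the schedule and $f(x_0)-f_\star$.*

*(ii) [Lower Bound] Let $a\le1$. For every $\nu'>\max\{\nu,0\}$ there is a problem with $d\le3$ and $n\le2$ such that*
$$(\mathbb E\|g_k\|)^2\ge t_k^{-\nu'}/C\qquad\text{for all }k .$$

*(iii) [Convergence] Assume that $(a,c)\ne(1,1)$ or $s=0$. The schedule is convergent if and only if*
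$$a\le1,\qquad c\le\rho,\qquad s+\min\{c,a-c\}>0 .\tag{3}$$
*If (3) fails, there is a problem with $d\le3$ and $n\le2$ on which $\inf_k\mathbb E\|g_k\|>0$.*

The terms $a-c+s$ and $c+s$ come from noise and are attained on a one-dimensional quadratic. The term $\rho-c$ is deterministic. In the objective that attains it, one coordinate keeps moving under its stored momentum, while the gradient rotates in two other coordinates and is averaged out of the buffer.

Some special cases follow.

| Momentum weights | Exponent $\nu$ |
|---|---|
| NSHB or SNAG, $a<1$ | $\min\{1-a,\ s\}$ |
| Constant $\gamma\in(0,1)$, $a<1$ | $\min\{1,\ s\}$ |
| Constant $\gamma\in(0,1)$, $a=1$ | $\min\big\{1,\ s,\ 2r\frac{4-\alpha L}{4-\alpha L(1-\gamma)}\big\}$ |
| $a=1$, $r\ge1$, $c=1/2$ | $1/2$ |

For example, take $a=3/4$, as in [Increasing Beta], and $s\ge1$. The exponent is $1$ for every constant $\gamma\in(0,1)$, and it drops to $1/4$ at $\gamma=1$.

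Theorem 3 also shows how momentum is traded against batch size. The first $K$ steps use $N\asymp K^{1+s}$ samples, and $\nu\le\frac12\big((\rho-c)+(c+s)\big)\le\frac{1+s}2$. Equality, which is the rate $N^{-1/2+o(1)}$, holds exactly when
$$\rho=1,\qquad 2c+s=1,\qquad a+s\ge1 .$$
One end of this family is a linearly increasing batch size with a constant $\gamma$. The other end is a constant batch size.

**Corollary 4 (Constant learning rate and constant batch size).** *Let $0<\alpha<2/L$ and use [Power Law] with $s=0$. The schedule is convergent if and only if*
$$0<c<a\le1\qquad\text{and, when }a=1,\qquad c\le r\Big(2-\frac{\alpha L}2\Big).$$
*In particular, NSHB, SNAG and QHM with a constant $\gamma$ are never convergent. The largest exponent is $\nu=1/2$. It is attained exactly when $a=1$, $c=1/2$ and $r\ge2/(4-\alpha L)$. Moreover, every convergent schedule has $\mathbb E\|g_k\|^2\ge t_k^{-1/2}/C$ for all $k$ on a one-dimensional strongly convex quadratic.*

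The last statement is the cost of using the weights alone. Convergence on all problems forces $a\le1$, and this rules out any improvement from strong convexity.

## 4. Conclusion

QHM needs neither a decaying learning rate nor an increasing batch size. Its two weights can remove the noise on their own if both tend to one, $\beta_k$ does so faster than $\gamma_k$, and the buffer still forgets quickly enough. For power laws we made these requirements exact and found the worst-case exponent.

The sharp results cover per-step power laws and determine the rate up to a factor $K^{o(1)}$. When $a=c=\rho=1$ and $s>0$, we show that no polynomial rate holds, but Theorem 3 does not decide whether the schedule is convergent. The results are worst-case statements, and we have not tested the schedules on neural networks.

## Appendix A

### A.1 Lemmas for the Upper Bounds

In both lemmas we abbreviate $g=g_k$, $d=d_{k-1}$, $\epsilon=\epsilon_k$ and $\eta=\eta_k$.

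**Lemma 5.** *Under the assumptions of Theorem 1, for all $k\ge0$,*
$$\begin{aligned}\mathbb E_k\Big[f(x_{k+1})+\frac{\alpha\kappa_k}2\|d_k\|^2\Big]\le{}& f(x_k)+\frac\alpha2\big(\kappa_k-(1-\ell)(2-\eta)\big)\|d\|^2\\&-\frac{\alpha(1-\ell)\eta}2\|g\|^2+\frac{\alpha\sigma^2}{2b_k}(\epsilon+\alpha L\eta^2).\end{aligned}$$

*Proof.* The descent lemma gives $f(x_{k+1})\le f(x_k)-\alpha\langle g,m_k\rangle+\alpha\ell\|m_k\|^2$. By (1),
$$\begin{aligned}
\mathbb E_k\langle g,m_k\rangle&=\eta\|g\|^2+\tfrac{1-\eta}2\big(\|g\|^2+\|d\|^2-\|g-d\|^2\big),\\
\mathbb E_k\|m_k\|^2&=\eta\|g\|^2+(1-\eta)\|d\|^2-\eta(1-\eta)\|g-d\|^2+\eta^2\sigma_k^2,\\
\mathbb E_k\|d_k\|^2-\|d\|^2&=\epsilon\big(\|g\|^2-\|d\|^2-(1-\epsilon)\|g-d\|^2\big)+\epsilon^2\sigma_k^2 .
\end{aligned}$$
Multiply these identities by $-1$, $\ell$ and $\kappa_k/2$, respectively, and add them. The resulting coefficients are as follows.

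- The coefficient of $\|g\|^2$ is $-(1-\ell)\eta/2$.
- The coefficient of $\|d\|^2$ is $-(1-\ell)(2-\eta)/2$.
- The coefficient of $\sigma_k^2$ is $\ell\eta^2+(1-\ell\eta)\epsilon/2\le(\epsilon+\alpha L\eta^2)/2$.
- The coefficient of $\|g-d\|^2$ is $\frac12[(1-\eta)(1-2\ell\eta)-(1-\epsilon)(1-\ell\eta)]$. It is nonpositive because $\epsilon\le\eta$.

Multiplying by $\alpha$ gives the claim. ∎

For $a=1$, Lemma 5 does not give the sharp constant $\theta$. The next lemma does. Put
$$S_K=1+\sum_{k<K}t_k^{\rho-1}\,\frac{\epsilon_k+\eta_k^2}{b_k}.$$

**Lemma 6.** *Let $\alpha<2/L$ and use [Power Law] with $a=1$ and $c<1$. There are $k_1$ and $C$, depending only on the quantities listed in Theorem 3(i), such that for $k_1\le J<K$,*
$$\sum_{k=J}^{K-1}t_k^{\rho-1}\eta_k\,\mathbb E\|g_k\|^2\le CS_K\Big(1+\sum_{k=J}^{K-1}\frac{\eta_k}{t_k}\Big).\tag{4}$$

*Proof.* Put $h=\alpha L/4<1/2$ and $\varsigma=1-\eta_*\theta$. From $\theta=(1-h)/(1-h\eta_*)$ we get
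$$1-\theta=h\varsigma,\qquad \varsigma(1-h\eta_*)=1-\eta_*>0.\tag{5}$$

*Step 1: a sharper descent inequality.* Let $v=x_{k+1}-x_k=-\alpha m_k$ and $e=g_{k+1}-g$. The function $\varphi=f+\frac L2\|\cdot\|^2$ is convex and $2L$-smooth. Therefore
$$\varphi(x_k)\ge\varphi(x_{k+1})-\langle\nabla\varphi(x_{k+1}),v\rangle+\tfrac1{4L}\|e+Lv\|^2 .$$
Expanding this gives
$$f(x_{k+1})\le f(x_k)+\langle g,v\rangle+\tfrac12\langle e,v\rangle+\tfrac L4\|v\|^2-\tfrac1{4L}\|e\|^2 .$$
Apply $\frac12\langle e,u\rangle-\frac1{4L}\|e\|^2\le\frac L4\|u\|^2$ with $u=v+\alpha\varsigma d_k$. We obtain
$$\frac{f(x_{k+1})-f(x_k)}\alpha\le-\langle g,m_k\rangle+h\|m_k\|^2+h\|m_k-\varsigma d_k\|^2-\frac\varsigma2\langle e,d_k\rangle.\tag{6}$$
The last term nearly telescopes, because
$$\langle e,d_k\rangle=\langle g_{k+1},d_k\rangle-\langle g,d\rangle-\epsilon\langle g,\hat g_k-d\rangle.\tag{7}$$
We therefore define
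$$F_k=f(x_k)-f_\star+\frac{\alpha\varsigma}2\langle g_k,d_{k-1}\rangle+\frac{L\alpha^2\varsigma^2}8\|d_{k-1}\|^2 .$$
Since $\|g_k\|^2\le2L(f(x_k)-f_\star)$, we have $0\le F_k\le2(f(x_k)-f_\star)+C\|d_{k-1}\|^2$.

*Step 2: expansion.* Let $z=z_k:=g_k-(1-\theta)d_{k-1}$ and $\chi_k=|\eta_k-\eta_*|+\epsilon_k$. We have $\chi_k=\mathcal O(t_k^{-c})$ if $c>0$, and $\chi_k=\mathcal O(1/t_k)$ if $c=0$. Hence
$$\chi_k\le C\eta_k,\qquad\sum_k\chi_k/t_k<\infty .$$
Write $\mathrm{Err}$ for any quantity whose absolute value is at most
$$C\Big(\epsilon\|z\|^2+\chi_k\big(\|z\|\|d\|+\|d\|^2\big)+\frac{\epsilon+\eta^2}{b_k}\Big).$$
By (1) and (5),
$$g=z+h\varsigma d,\qquad \mathbb E_km_k=\eta z+(1-\eta\theta)d,\qquad \mathbb E_kd_k=d+\epsilon(z-\theta d),$$
and $1-\eta\theta=\varsigma+\mathcal O(\chi_k)$. Using (5) once more, we find
$$\begin{aligned}
\mathbb E_k\big[-\langle g,m_k\rangle+h\|m_k\|^2\big]&=-\eta(1-h\eta)\|z\|^2-(1-\eta_*)\langle z,d\rangle+\mathrm{Err},\\
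h\,\mathbb E_k\|m_k-\varsigma d_k\|^2&=h\eta^2\|z\|^2+\mathrm{Err},\\
\mathbb E_k\|d_k\|^2-\|d\|^2&=2\epsilon\big(\langle z,d\rangle-\theta\|d\|^2+\mathrm{Err}\big).
\end{aligned}$$
The last expression is itself of the form $\mathrm{Err}$, and so is $\epsilon\,\mathbb E_k\langle g,\hat g_k-d\rangle$.

Put $B=\alpha(1-\eta_*)/2$. Combine (6) and (7), and add $B/\epsilon$ times the last identity. The terms in $\langle z,d\rangle$ cancel, which leaves
$$\mathbb E_k\Big[F_{k+1}+\frac B\epsilon\|d_k\|^2\Big]\le F_k+\frac B\epsilon(1-2\theta\epsilon)\|d\|^2-\alpha(1-2h)\eta\|z\|^2+\mathrm{Err}.$$
We now absorb $\mathrm{Err}$. Since $c<1$, we have $\epsilon=o(\eta)$. For every $\omega>0$,
$$\chi_k\|z\|\|d\|\le\omega\eta\|z\|^2+C\omega^{-1}\chi_k\|d\|^2 .$$
Thus there is $k_1\ge1$ such that, for $k\ge k_1$,
$$\mathbb E_k\Big[F_{k+1}+\frac B\epsilon\|d_k\|^2\Big]\le F_k+\frac B\epsilon(1-2\theta\epsilon+C\epsilon\chi_k)\|d\|^2-\frac\eta C\|z\|^2+C\frac{\epsilon+\eta^2}{b_k}.$$

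*Step 3: summation.* Let $W_k=F_k+B\|d_{k-1}\|^2/\epsilon_{k-1}$. Because $\epsilon_k=r/t_k$ and $\chi_k\ge r/t_k$,
$$\frac{\epsilon_{k-1}}{\epsilon_k}(1-2\theta\epsilon_k+C\epsilon_k\chi_k)\le\Lambda_k:=1+\frac{1-\rho}{t_k}+\frac{C\chi_k}{t_k}.$$
Since $\Lambda_k\ge1$ and $F_k\ge0$, it follows that
$$\mathbb EW_{k+1}\le\Lambda_k\mathbb EW_k-\frac{\eta_k}C\mathbb E\|z_k\|^2+C\frac{\epsilon_k+\eta_k^2}{b_k}\qquad(k\ge k_1).$$
Applying Lemma 5 to the first $k_1$ steps gives $\mathbb EW_{k_1}\le C$. We also have $\prod_{j=k_1}^k\Lambda_j^{-1}\asymp t_k^{\rho-1}$. Multiply the recursion by this product and sum over $k$. This yields
$$\sum_{k=k_1}^{K-1}t_k^{\rho-1}\eta_k\mathbb E\|z_k\|^2\le CS_K,\qquad t_k^{\rho-1}\mathbb E\|d_{k-1}\|^2\le\frac{CS_K}{t_k}\quad(k_1\le k\le K).$$
Finally, $\|g_k\|^2\le2\|z_k\|^2+2\|d_{k-1}\|^2$, which gives (4). ∎

### A.2 Lemmas for the Lower Bounds

Throughout this subsection we use [Power Law].

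**Lemma 7 (Effect of noise).** *Let $a\le1$. Take $n=2$, $f_{1,2}(x)=\frac L2x^2\pm\sigma x$ and $x_0=1$. Then, for all $K\ge0$,*
$$(\mathbb E|g_K|)^2\ge t_K^{-s-\min\{c,a-c\}}/C.$$

*Proof.* We have $\hat g_j=Lx_j+\zeta_j$. The $\zeta_j$ are independent, and each is $\sigma$ times an average of $b_j$ independent signs. Fix $K$, set $P_K=1$ and $Q_K=0$, and define backwards
$$R_j=\alpha\eta_jP_{j+1}+\epsilon_jQ_{j+1},\qquad P_j=P_{j+1}-LR_j,\qquad Q_j=\beta_jQ_{j+1}+\alpha(1-\eta_j)P_{j+1}.$$
By (1), $P_{j+1}x_{j+1}-Q_{j+1}d_j=P_jx_j-Q_jd_{j-1}-R_j\zeta_j$. Hence $x_K=P_0-\sum_{j<K}R_j\zeta_j$. Symmetry, Khintchine's inequality and $b_j\le b_K$ give
$$(\mathbb E|x_K|)^2\ge\frac{\sigma^2}{Cb_K}\sum_{j<K}R_j^2 .$$
For $K\ge1$ this is positive, since $R_{K-1}=\alpha\eta_{K-1}$. Also $x_0\ne0$. It therefore suffices to prove $\sum_jR_j^2\ge t_K^{-\min\{c,a-c\}}/C$ for large $K$.

Write $\eta=\eta_K$ and $\epsilon=\epsilon_K$. Let $T=\lceil\omega/\eta\rceil$, where $\omega\le\min\{1,r/4\}$ is a small constant. Since $\eta\ge\epsilon\ge r/t_K$, we have $T\le K/2$ for large $K$. On the window $K-T\le j\le K$ we therefore have $\eta_j\asymp\eta$ and $\epsilon_j\asymp\epsilon$, with constants independent of $\omega$.

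*Case $2c\le a$.* Here $\epsilon\le C\eta^2$. Suppose that $j\ge K-T$ and that $P_l\in[1/2,1]$ for $j<l\le K$. Then $0\le Q_l\le\alpha(K-l)$ for these $l$. Consequently,
$$\alpha\eta_l/2\le R_l\le C\big(\eta+\epsilon(T-1)\big)\le C\eta\qquad(j\le l<K).$$
If $j>K-T$, this gives $1\ge P_j\ge1-C\eta(T-1)\ge1-C\omega$, which is at least $1/2$ for small $\omega$. By backward induction, the bound on $R_l$ holds throughout the window. Hence
$$\sum_jR_j^2\ge T\eta^2/C\ge\omega\eta/C,\qquad \eta\asymp t_K^{-c}.$$

*Case $2c>a$.* Here $\eta\to0$ and $\eta^2=o(\epsilon)$. Let $H_j=\alpha P_j^2+L\epsilon_jQ_j^2$ and write $(P,Q)=(P_{j+1},Q_{j+1})$. The recursion reads
$$P_j=P-L\epsilon_jQ-\alpha L\eta_jP,\qquad Q_j=Q+\alpha P-\epsilon_jQ-\alpha\eta_jP .$$
Its leading part satisfies
$$\alpha(P-L\epsilon_jQ)^2+L\epsilon_j(Q+\alpha P)^2=(1+\alpha L\epsilon_j)(\alpha P^2+L\epsilon_jQ^2).$$
The other terms have relative size $\mathcal O(\eta)$ in the norm $(\alpha P^2+L\epsilon_jQ^2)^{1/2}$. Moreover, $\epsilon_j/\epsilon_{j+1}=1+\mathcal O(1/K)=1+\mathcal O(\eta)$. Therefore $H_j=(1+\mathcal O(\eta))H_{j+1}$.

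For small $\omega$ and large $K$, it follows that $\alpha/2\le H_j\le2\alpha$ on the window. In particular, $|P|\le C$ and $|Q|\le C/\sqrt\epsilon$. Using these bounds and $\epsilon\le\eta$, we get
$$P_jQ_j-PQ=\alpha P^2-L\epsilon_jQ^2+\mathcal O(\eta/\sqrt\epsilon).$$
Summing over $K-T\le j<K$ gives
$$\sum_j(\alpha P_{j+1}^2-L\epsilon_jQ_{j+1}^2)=\mathcal O(1/\sqrt\epsilon)+\mathcal O(T\eta/\sqrt\epsilon)=o(T).$$
On the other hand, $\sum_j(\alpha P_{j+1}^2+L\epsilon_jQ_{j+1}^2)\ge\alpha T/2$. Hence $\sum_jL\epsilon_jQ_{j+1}^2\ge\alpha T/5$ for large $K$. Finally, $R_j^2\ge\frac12\epsilon_j^2Q_{j+1}^2-\alpha^2\eta_j^2P_{j+1}^2$, so
$$\sum_jR_j^2\ge T\epsilon/C-CT\eta^2\ge\frac{\omega\epsilon}{C\eta},\qquad \frac\epsilon\eta\asymp t_K^{-(a-c)}.\qquad∎$$

The next two lemmas use $n=1$, so the gradients are exact and the batch size plays no role.

**Lemma 8 (Prescribed slopes in one dimension).** *Let $0<L'<L$ and $k_2>1/(\alpha\epsilon_0(L-L'))$. Let $p_k>0$ satisfy $0\le p_k-p_{k+1}\le p_k/k_2$ and $\sum_kp_k=\infty$. Starting from $\bar d_{-1}=0$ and $y_0=0$, define*
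$$\bar d_k=\beta_k\bar d_{k-1}+\epsilon_kp_k,\qquad w_k=\alpha\big((1-\gamma_k)p_k+\gamma_k\bar d_k\big),\qquad y_{k+1}=y_k+w_k .$$
*Then $w_k\ge\alpha\epsilon_0p_k$. Suppose in addition that*
$$\sum_kp_kw_k<\infty\qquad\text{or}\qquad L'w_k\ge4p_k\ \text{ for all large }k.\tag{8}$$
*Then there is a function $\phi:\mathbb R\to\mathbb R$ that is bounded below, has a derivative with Lipschitz constant less than $L$, and satisfies $\phi'(y_k)=-p_k$. In particular, QHM on $\phi$ started at $0$ generates the points $y_k$.*

*Proof.* Induction gives $\epsilon_0p_k\le\bar d_k\le p_0$. Hence $\alpha\epsilon_0p_k\le w_k\le\alpha p_0$ and $y_k\to\infty$. Set $\phi(0)=0$ and $\phi'=-p_0$ on $(-\infty,0]$. On $[y_k,y_{k+1}]$, set
$$\phi'(y)=-p_k+(p_k-p_{k+1})\frac{y-y_k}{w_k}+L'\min\{y-y_k,\ y_{k+1}-y\}.$$
This function is continuous, and its Lipschitz constant is at most $L'+1/(\alpha\epsilon_0k_2)<L$. Integration gives
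$$\phi(y_{k+1})-\phi(y_k)\ge-p_kw_k+L'w_k^2/4 .$$
By (8), the values $\phi(y_k)$ are bounded below. On $[y_k,y_{k+1}]$ we have $\phi\ge\phi(y_k)-\alpha p_0^2$, and on $(-\infty,0]$ we have $\phi\ge0$. Thus $\phi$ is bounded below. ∎

We will use Whitney's extension theorem in the following form (Stein, 1970, Chapter VI, Theorem 4). Let $Z\subset\mathbb R^3$ be closed, and let $G:Z\to\mathbb R^3$ satisfy, for all $z,z'\in Z$,
$$\|G(z)\|\le M,\qquad\|G(z)-G(z')\|\le M\|z-z'\|,\qquad|\langle G(z),z'-z\rangle|\le M\|z-z'\|^2 .$$
Then there is $\Phi\in C^1(\mathbb R^3)$ with $\Phi=0$ and $\nabla\Phi=G$ on $Z$. Moreover, $\sup|\Phi|$ and the Lipschitz constant of $\nabla\Phi$ are at most $C_WM$, where $C_W$ is an absolute constant.

**Lemma 9 (Adding a rotating gradient).** *Let $0<c\le a\le1$ and $\tau\ge c/2$. Suppose that the sequences in Lemma 8 satisfy (8) and $w_k\ge t_k^{-\tau}/C$. Then there is an $L$-smooth function $f:\mathbb R^3\to\mathbb R$, bounded below, on which QHM started at the origin satisfies $\|g_k\|^2\ge t_k^{c-2\tau}/C$ for all $k$.*

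*Proof.* Identify $\mathbb R^3$ with $\mathbb R\times\mathbb C$. In the second factor we prescribe the buffer and solve for the gradient. Let
$$\lambda=\tau+a-c,\qquad D(t)=t^{-\lambda}\exp\big(\mathrm i\,t^{1-c/2}\big),\qquad D_k=D(t_k)\ \ (k\ge0),\qquad D_{-1}=0,$$
$$U_k=D_{k-1}+\frac{D_k-D_{k-1}}{\epsilon_k},\qquad Y_0=0,\qquad Y_{k+1}=Y_k-\alpha\big(\eta_kU_k+(1-\eta_k)D_{k-1}\big).$$
By (1), the gradients $U_k$ produce the buffers $D_k$ and the positions $Y_k$.

We have $|D'(t)|\asymp t^{-\lambda-c/2}$ and $|D''(t)|\le Ct^{-\lambda-c}$. Since $c>0$, it follows that
$$|D_k-D_{k-1}|\asymp t_k^{-\lambda-c/2},\qquad|U_k|\asymp t_k^{a-\lambda-c/2}=t_k^{c/2-\tau}.$$
In particular, $U_k$ is bounded. We claim that, for all $k$,
$$|U_{k+1}-U_k|\le Cw_k,\qquad|Y_{k+1}-Y_k|\le Cw_k,\qquad|\langle U_k,Y_{k+1}-Y_k\rangle|\le Cw_k^2.\tag{9}$$
It suffices to prove these bounds for large $k$, with $t_k^{-\tau}$ in place of $w_k$.

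For the first bound, write
$$U_{k+1}-U_k=(D_k-D_{k-1})\Big(1+\frac1{\epsilon_{k+1}}-\frac1{\epsilon_k}\Big)+\frac{D_{k+1}-2D_k+D_{k-1}}{\epsilon_{k+1}}.$$
The bracket is bounded because $a\le1$. The right side is therefore $\mathcal O(t_k^{-\lambda})+\mathcal O(t_k^{a-\lambda-c})=\mathcal O(t_k^{-\tau})$.

The second bound follows from $\eta_k|U_k|=\mathcal O(t_k^{-\tau})$ and $\lambda\ge\tau$.

For the third bound, note that $\eta_k|U_k|^2=\mathcal O(t_k^{-2\tau})$. Squaring $D_k=\beta_kD_{k-1}+\epsilon_kU_k$ gives
$$2\beta_k\langle U_k,D_{k-1}\rangle=\frac{|D_k|^2-\beta_k^2|D_{k-1}|^2}{\epsilon_k}-\epsilon_k|U_k|^2=\mathcal O(t_k^{-2\tau}),$$
where we used $r/t_k\le\epsilon_k\le\eta_k$. This proves (9).

Summing (9) gives $|U_i-U_j|\le C|y_i-y_j|$ for all $i,j$. With $l$ ranging from $\min\{i,j\}$ to $\max\{i,j\}-1$, it also gives
$$|\langle U_i,Y_j-Y_i\rangle|\le\sum_l\Big(|\langle U_l,Y_{l+1}-Y_l\rangle|+|U_i-U_l|\,|Y_{l+1}-Y_l|\Big)\le C|y_i-y_j|^2 .$$

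For $\omega\in(0,1]$, let $Z=\{(y_k,\omega Y_k):k\ge0\}$. This set is closed because $y_k\to\infty$. Define $G(y_k,\omega Y_k)=(0,\omega U_k)$. The hypotheses of the extension theorem hold with $M=C\omega$, where $C$ does not depend on $\omega$. Let $\Phi$ be the extension, and set
$$f(y,Y)=\phi(y)+\Phi(y,Y).$$
For small $\omega$, the function $f$ is $L$-smooth and bounded below, and $\nabla f(y_k,\omega Y_k)=(-p_k,\omega U_k)$. By induction, QHM generates $x_k=(y_k,\omega Y_k)$. Hence $\|g_k\|^2=p_k^2+\omega^2|U_k|^2$. This is positive for every $k$ and at least $t_k^{c-2\tau}/C$ for large $k$, which proves the lemma. ∎

### A.3 Proof of Theorem 1

Let $V_0=f(x_0)-f_\star$, and for $k\ge1$ let $V_k=f(x_k)-f_\star+\frac\alpha2\kappa_{k-1}\|d_{k-1}\|^2$. Put $\mu_{-1}=1$. Since $f(x_k)\ge f_\star$ and $d_{-1}=0$, Lemma 5 and the definition of $\mu_k$ give
$$\mu_k\mathbb EV_{k+1}\le\mu_{k-1}\mathbb EV_k-\frac{\alpha(1-\ell)}2\mu_k\eta_k\mathbb E\|g_k\|^2+\frac{\alpha\sigma^2}2\mu_k\frac{\epsilon_k+\alpha L\eta_k^2}{b_k}.$$
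Summing over $k<K$ and using $V_K\ge0$ proves (i).

Under the assumptions of (ii), the right side of (i) tends to zero by the Stolz–Cesàro theorem. The weights $\mu_k\eta_k$ have an infinite sum, so $\liminf_k\mathbb E\|g_k\|^2=0$. Jensen's inequality completes the proof. ∎

### A.4 Proof of Corollary 2

(i) Here $\epsilon_k=\eta_k^2=1/(k+1)$, $\ell\le1/4$ and $\kappa_k=k+1-\ell\sqrt{k+1}$. For $k\ge2$,
$$\kappa_k-\kappa_{k-1}\le1<\tfrac34(2-3^{-1/2})\le(1-\ell)(2-\eta_k).$$
For $k=1$, the inequality $1-\ell(\sqrt2-1)\le(1-\ell)(2-2^{-1/2})$ holds for $\ell\le1/3$. Thus $\mu_k=1$ for all $k$. The claim follows from Theorem 1(i), $\sum_{k<K}\eta_k\ge\sqrt K$ and $\sum_{k<K}\epsilon_k\le1+\log K$.

(ii) In both cases $\kappa_k$ is constant within an epoch and changes by $\mathcal O(m^{-1/4})$ at the start of epoch $m$. Hence $\mu_k$ is eventually a positive constant.

With a constant batch size, $\sum_{k<K}\eta_k\asymp K^{5/8}$ and $\sum_{k<K}(\epsilon_k+\eta_k^2)\asymp K^{1/4}$. With [Exponential BS], $\eta_k\ge1-\gamma$ and $\sum_k1/b_k<\infty$. Theorem 1(i) gives the two rates. ∎

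### A.5 Proof of Theorem 3

**Upper bounds.** Both cases of (i) have $c<1$. If $a=1$, then (4) holds by Lemma 6. If $a<1$, then $\kappa_k-\kappa_{k-1}=\mathcal O(t_k^{a-1})\to0$, so $\mu_k\asymp1$. In this case (4), with $\rho=1$, follows from Theorem 1(i). In both cases,
$$S_K\le C\big(1+K^{\rho-s-\min\{a,2c\}}\big)\log K\qquad(K\ge2).$$

Suppose that $\nu>0$, and take $J=\lceil K/2\rceil$ in (4). The weights on the left have a sum of order $K^{\rho-c}$, and $\sum_{k=J}^{K-1}\eta_k/t_k\le C$. Therefore
$$\min_{K/2\le k<K}\mathbb E\|g_k\|^2\le C\big(K^{-(\rho-c)}+K^{-s-\min\{a-c,c\}}\big)\log K\le CK^{-\nu}\log K .$$

Suppose that $c=\rho<1$. Then $a=1$ and $c>0$. Both $S_K$ and $\sum_k\eta_k/t_k$ are bounded, and $t_k^{\rho-1}\eta_k\asymp1/t_k$. Taking $J=k_1$ in (4) gives $\sum_{k\ge k_1}\mathbb E\|g_k\|^2/t_k\le C$. This yields the rate $\mathcal O(1/\log K)$.

This proves (i). In both cases we have also shown that $\liminf_k\mathbb E\|g_k\|^2=0$.

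**A deterministic lower bound.** Let $a\le1$ and $\rho'>\rho$. We construct a problem with $n=1$ and $d\le3$ such that
$$\|g_k\|^2\ge t_k^{-\max\{\rho'-c,\,0\}}/C\qquad\text{for all }k.\tag{10}$$
Choose $\tau_0\in(\rho/2,\rho'/2]$ with $\tau_0<1$. If $a=1$, also require $\tau_0<r$. This is possible because $\rho/2\le r\theta<r$.

Let $p_k=(t_k+k_2)^{-\tau_0}$, where $k_2$ is chosen below. Then $0\le p_k-p_{k+1}\le p_k/k_2$ and $\sum_kp_k=\infty$. Put $A=1$ if $a<1$, and $A=r/(r-\tau_0)$ if $a=1$. With $\bar d_k$ as in Lemma 8,
$$\frac{\bar d_k}{p_k}=\beta_k\frac{p_{k-1}}{p_k}\cdot\frac{\bar d_{k-1}}{p_{k-1}}+\epsilon_k=\Big(1-\epsilon_k\big(A^{-1}+o(1)\big)\Big)\frac{\bar d_{k-1}}{p_{k-1}}+\epsilon_k .$$
Since $\sum_k\epsilon_k=\infty$, this recursion gives $\bar d_k/p_k\to A$. Hence
$$\frac{w_k}{p_k}\to\alpha\big(\eta_*+(1-\eta_*)A\big),$$
and the limit does not depend on $k_2$. We now verify (8).

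- If $\rho=1$, then $\tau_0>1/2$, so $\sum_kp_kw_k<\infty$. Take $L'=L/2$.
- If $\rho<1$, then $a=1$ and $\tau_0>r\theta$, so $A>1/(1-\theta)$. The definition of $\theta$ gives $\eta_*+(1-\eta_*)/(1-\theta)=4/(\alpha L)$. Thus $\lim_kw_k/p_k>4/L$, and we can choose $L'<L$ with $L'\lim_kw_k/p_k>4$.

In either case, choose $k_2$ as Lemma 8 requires. If $c=0$, the function $\phi$ already satisfies (10), because $p_k^2\ge t_k^{-\rho'}/C$. If $c>0$, apply Lemma 9 with $\tau=\max\{\rho',c\}/2\ge\tau_0$. This proves (10).

**Proof of (ii).** If $\nu=s+\min\{c,a-c\}$, use Lemma 7. Otherwise $\nu=\rho-c$, and we use (10) with $\rho'=\nu'+c>\rho$.

**Proof of (iii).** Suppose that (3) holds. The assumption in (iii) then excludes $(a,c)=(1,1)$, so $c<1$. Hence either $\nu>0$ or $c=\rho<1$, and convergence was proved above.

Suppose that (3) fails. There are three cases.

- Let $a\le1$ and $s+\min\{c,a-c\}=0$. Lemma 7 gives $\inf_k\mathbb E|g_k|>0$.
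- Let $a\le1$ and $c>\rho$. Then (10) with $\rho'=c$ gives $\inf_k\|g_k\|>0$.
- Let $a>1$. Take $L'=L/2$, choose $k_2$ as in Lemma 8, and set $p_k=\omega+(t_k+k_2)^{-1}$ with $\omega>0$. Then
$$\bar d_k\ge\frac{\epsilon_0}{t_0+k_2}\prod_{j=1}^\infty\beta_j>0,\qquad\lim_k\gamma_k>0 .$$
So $\liminf_kw_k$ has a positive lower bound that does not depend on $\omega$, while $p_k\to\omega$. For small $\omega$, the second condition in (8) holds. Lemma 8 then gives a problem with $|g_k|=p_k\ge\omega$ for all $k$. ∎

### A.6 Proof of Corollary 4

For $s=0$, the last condition in (3) is $0<c<a$. Under this condition $\eta_*=0$, so $2r\theta=r(2-\alpha L/2)$. Since $c<a\le1$, the condition $c\le\rho$ holds automatically when $a<1$. When $a=1$, it is equivalent to $c\le r(2-\alpha L/2)$. This proves the criterion.

Next, $\nu\le\min\{c,a-c\}\le a/2\le1/2$. Equality throughout holds exactly when $a=1$, $c=1/2$ and $\rho=1$. In that case, $\rho=1$ is equivalent to $r\ge2/(4-\alpha L)$.

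The last statement follows from Lemma 7, Jensen's inequality and $\min\{c,a-c\}\le1/2$. ∎
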